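# Symmetric Convex Surrogates for Mean Average Precision Need Quasi-Polynomial Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

For ranking $r$ items with the mean average precision loss, Struminsky, Lacoste-Julien and Osokin [1] compare two score subspaces. One is consistent but turns prediction into a quadratic assignment problem. The other reduces prediction to sorting but is inconsistent. We study what can be achieved between these extremes. Take any convex surrogate on any score subspace of polynomial dimension, both invariant under renaming the items. We prove that consistency up to a fixed level $\eta\le0.165$ forces exact inference with unary potentials to use linear programs of size $r^{\Omega(\eta^{-1}\log r)}$. The same bound holds for the running time under the non-uniform Exponential Time Hypothesis. An explicit quadratic surrogate matches the exponent up to a constant factor. The obstruction comes from symmetry: a quadratic surrogate that uses the names of the items reaches any fixed level with polynomial-time exact inference.

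## 1 Introduction

A surrogate loss is consistent if minimizing it also minimizes the task loss. In structured prediction one also needs tractable inference, that is, an efficient way to find the output with the largest score. For ranking with the mean average precision (mAP) loss, the two requirements conflict. No convex surrogate that assigns one score to each item and predicts by sorting is consistent [3]. A quadratic surrogate with one score for each pair of items is consistent [4], but its inference problem is NP-hard [5].

Struminsky et al. [1] suggested measuring inconsistency by its *level* $\eta$, the excess task risk that can remain after the surrogate has been minimized [2]. For mAP, they studied a subspace $\mathcal F_{\rm sort}$ of the consistent subspace $\mathcal F_{\rm mAP}$, on which inference is sorting. Their numerical lower bound on its level grows with the number of items. This leaves open whether another subspace, or another surrogate, can make the level small while keeping inference tractable.

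**Contributions.** We call a setting *symmetric* if renaming the items changes neither the subspace nor the surrogate. Both settings of [1] are symmetric. We consider exact inference in which unary (item, position) potentials may be added to the score, and prove three results.

1. A symmetric setting with linear programs of polynomial size cannot reach any fixed level below $\eta_0:=\frac13(2-\ln\frac92)\approx0.1653$. In polynomial dimension, a small level $\eta$ requires size $r^{\Omega(\eta^{-1}\log r)}$ (Theorem 3 and Corollary 4). The linear programs themselves need not be symmetric. The bounds extend to all algorithms under the non-uniform Exponential Time Hypothesis.
2. A symmetric quadratic surrogate of dimension at most $r(r+1)/2$ reaches level $\eta$ at cost $r^{O(\eta^{-1}\log r)}$ (Theorem 5).
3. A quadratic surrogate that is not symmetric reaches level $\eta$ at cost $r^{O(\eta^{-2}\log(1/\eta))}$ (Theorem 6).

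Sections 2 and 3 describe the setting. Section 4 states the lower bound, and Section 5 gives the two constructions. Section 6 discusses related works. The proofs are in the appendix.

## 2 Notation and Preliminaries

A ranking $\sigma\in\mathcal S_r$ places item $p$ at position $\sigma(p)$. A label $y$ is a nonempty set of relevant items, which we identify with its indicator vector. Let $n_k=n_k(\sigma,y)$ be the number of relevant items in the first $k$ positions. Put $w_k=\frac1{k(k+1)}$ for $k<r$ and $w_r=\frac1r$, so that $\sum_{k\ge i}w_k=1/i$. The average precision is

$$
\mathrm{AP}(\sigma,y):=\frac1{|y|}\sum_{p\in y}\frac{n_{\sigma(p)}}{\sigma(p)}
=\frac1{|y|}\sum_{p\le p'}\frac{y_py_{p'}}{\max(\sigma(p),\sigma(p'))}
=\frac1{2|y|}\sum_{k=1}^r w_k\,(n_k^2+n_k),\tag{1}
$$

and the task loss is $L=1-\mathrm{AP}$. For a distribution $q$ on labels, put

$$
A_q(\sigma):=\mathbb E_{y\sim q}\mathrm{AP}(\sigma,y),\qquad \mathrm{reg}(\sigma,q):=\max_\tau A_q(\tau)-A_q(\sigma).
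$$

As in [1, 2], the analysis is pointwise: $q$ is the conditional distribution of the label at one input.

A *setting* consists of a score subspace $\mathcal F\subseteq\mathbb R^{\mathcal S_r}$ and a surrogate $\Phi(f,y)$ that is convex in $f\in\mathcal F$ and bounded from below. The prediction $\mathrm{pred}(f)$ is the maximizer of $f$ that comes first in a fixed ordering of $\mathcal S_r$. The quadratic surrogate of a loss matrix $\tilde L$ is

$$
\Phi_{\rm quad}(f,y):=\frac1{2\,r!}\,\|f+\tilde L(:,y)\|_2^2.\tag{2}
$$

The settings of [1] use $\tilde L=L$.

We write $\log$ for the logarithm to base 2. In asymptotic statements, the level $\eta$ and the dimension exponent $d$ are fixed while $r$ grows.

## 3 Calibration Functions and Inference

Let $\delta\phi(f,q):=\mathbb E_q\Phi(f,y)-\inf_{f'\in\mathcal F}\mathbb E_q\Phi(f',y)$ be the excess surrogate risk.

**Definition 1** (Calibration function and level [1, 2]). The calibration function is
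$$
H(\varepsilon):=\inf_{f\in\mathcal F,\,q}\{\delta\phi(f,q):\ \mathrm{reg}(\mathrm{pred}(f),q)\ge\varepsilon\}.
$$
A setting *has level $\eta$* if $H(\varepsilon)>0$ for every $\varepsilon>\eta$.

The definition in [1, 2] also asks that $H$ be finite at some point above $\eta$. For mAP this is automatic when $\eta<1/2$ and $r\ge2$.

A permutation $g$ of the items acts on labels by $gy=\{g(p):p\in y\}$ and on scores by $(gf)(\sigma)=f(\sigma\circ g)$. The task loss satisfies $L(\sigma\circ g,y)=L(\sigma,gy)$.

**Definition 2** (Symmetric setting). A subspace $\mathcal F$ is *invariant* if $g\mathcal F=\mathcal F$ for all $g$. A setting is *symmetric* if $\mathcal F$ is invariant and $\Phi(gf,gy)=\Phi(f,y)$ for all $g,f,y$.

For example, the surrogate of [1] is symmetric on every invariant subspace.

**The cost of inference.** Let $\mathcal U$ be the space of *unary* scores $\sigma\mapsto\sum_pu_{p,\sigma(p)}$. It contains the constants and $\mathcal F_{\rm sort}$. By inference we mean solving

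$$
\max_{\sigma\in\mathcal S_r}\ f(\sigma)+u(\sigma)\qquad\text{for given }f\in\mathcal F,\ u\in\mathcal U.\tag{3}
$$

If $\mathcal U\subseteq\mathcal F$, this is just prediction. For $\mathcal F_{\rm sort}$, it is a linear assignment problem.

The *marginal polytope* $P(\mathcal F)$ is the convex hull of the rows of a matrix whose columns span $\mathcal F+\mathcal U$. Problem (3) is linear optimization over $P(\mathcal F)$. The *LP size* of $\mathcal F$ is the extension complexity of $P(\mathcal F)$: the least number of inequalities describing a polyhedron that maps affinely onto it. Extension complexity does not increase on passing to a face or an affine image. The correlation polytope
$$
\mathrm{COR}(N):=\mathrm{conv}\{xx^{\mathsf T}:x\in\{0,1\}^N\}
$$
has exponential extension complexity [6], and in fact at least $1.5^N$ [7].

### 3.1 Pinned Subspaces

For a set $T$ of positions, let $\mathcal F_T$ consist of the scores that become unary once the item at each position of $T$ is fixed. This space is invariant, contains $\mathcal U$, and has dimension at most $r^{|T|+2}$.

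Inference on $\mathcal F_T$, or on any of its subspaces, reduces to at most $r^{|T|}$ assignment problems. Its LP size is at most $r^{|T|+2}$. To see this, introduce for each placement $\pi$ of items on $T$ a nonnegative $r\times r$ matrix that vanishes on the entries incompatible with $\pi$. Require all its row and column sums to equal a variable $\lambda_\pi$, and require $\sum_\pi\lambda_\pi=1$.

## 4 Lower Bound for Symmetric Surrogates

**Theorem 3** (Lower bound on the cost of inference). For every $\eta\in(0,\eta_0)$ there is $c(\eta)>0$, with $c(\eta)=\Omega(1/\eta)$ on $(0,0.165]$, such that the following holds for every integer $d\ge2$ and all sufficiently large $r$. If a symmetric setting with $\dim\mathcal F\le r^d$ has level $\eta$, then a face of $P(\mathcal F)$ maps linearly onto $\mathrm{COR}(N)$ for some

$$
N\ \ge\ \frac{c(\eta)}d\,\log^2r.
$$

In particular, the LP size of $\mathcal F$ is at least $r^{\,c(\eta)\log r/(2d)}$.

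The non-uniform Exponential Time Hypothesis (ETH) says that, for some $\gamma_0>0$, 3-SAT on $n$ variables has no circuits of size $O(2^{\gamma_0n})$. For algorithmic statements, a score is given as $f=F\theta$, where the score matrix $F$ has at most $r^d$ columns and rational entries of $\mathrm{poly}(r)$ bits.

**Corollary 4.** Fix $\eta\in(0,\eta_0)$ and consider a sequence of symmetric settings, one for each $r$.

(a) If their LP size is polynomial in $r$, then only finitely many of them have level $\eta$. No assumption on the dimension is needed.

(b) Under non-uniform ETH there is an absolute constant $\gamma>0$ with the following property. If the settings have level $\eta$ and score matrices as above, then no algorithm solves (3) in time $r^{\gamma c(\eta)\log r/d}\cdot\mathrm{poly}(\text{input length})$.

The proof has two parts. The first is a dichotomy for invariant subspaces that does not involve the loss (Lemma 10). Roughly, either $P(\mathcal F)$ encodes a large correlation polytope, or the scores behave like those of $\mathcal F_T$ for a small set $T$, apart from a few exceptional positions.

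The second part shows that $T$ cannot be small. Suppose that the label is one of several interchangeable blocks of items. A good ranking must choose an order of the blocks. By convexity, the surrogate has near-minimizers that treat the blocks equally. For such a score, a ranking that interleaves the blocks is also a maximizer, unless one of their items occupies a position of $T$. The mAP loss has room for $\Omega(\log r)$ such choices, one for each scale of $|y|$. At accuracy $\eta$ it has room for $\Omega(1/\eta)$ choices per scale. Appendices A–C contain the details.

**Remark.** The theorem covers all symmetric convex surrogates, including those whose minimizers depend nonlinearly on $q$ or do not exist. It also holds for every tie-breaking order.

**Remark.** The unary potentials in (3) play the role of the conservativity assumption in the theory of valued constraint satisfaction [8]. Without them there are tractable invariant subspaces that are far from pinned. An example is given by the scores $\sum_i\theta_{\{\sigma^{-1}(2i-1),\sigma^{-1}(2i)\}}$, which are maximized by a matching algorithm. We do not know whether Theorem 3 holds without unary potentials when $\mathcal U\not\subseteq\mathcal F$. The theorem also makes no claim about predictors other than exact maximization.

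## 5 Bounds for Particular Surrogates

Both constructions apply (2) to a proxy loss $\tilde L\ge L$. Their calibration functions are still measured with respect to the mAP loss $L$.

Fix $\delta\in(0,\frac12]$ and split the positions into buckets $(k_{b-1},k_b]$, $b=1,\dots,B$, where
$$
k_0=0,\qquad k_b=\min\{r,\lfloor(1+\delta)(k_{b-1}+1)\rfloor\},\qquad k_B=r.
$$
For $b<B$ we have $k_b+1>(1+\delta)(k_{b-1}+1)$, so $B=O(\delta^{-1}\log r)$. Put $\bar n_b=n_{k_b}$, $\bar w_b=1/k_b-1/k_{b+1}$ for $b<B$, and $\bar w_B=1/r$. Given estimates $\hat n_b=\hat n_b(\sigma,y)$ of the counts $\bar n_b$, define

$$
\overline{\mathrm{AP}}:=\frac1{2|y|}\sum_b\bar w_b(\bar n_b^2+\bar n_b),\qquad
\mathrm{Err}:=\frac1{2|y|}\sum_b\bar w_b(\bar n_b-\hat n_b)^2,
$$

$$
\tilde L:=1-\overline{\mathrm{AP}}+\mathrm{Err}
=1-\frac1{2|y|}\sum_b\bar w_b\bigl[(2\hat n_b+1)\,\bar n_b-\hat n_b^2\bigr].\tag{4}
$$

The squares $\bar n_b^2$ cancel in (4), and each $\bar n_b$ is a unary score. Hence, if the estimates depend on $\sigma$ only through the items placed at $T$, all columns of $\tilde L$ lie in $\mathcal F_T$.

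### 5.1 A Symmetric Surrogate Based on Sampling

Let the last item of each bucket represent the whole bucket:
$$
T=\{k_1,\dots,k_B\},\qquad \hat n_b=\sum_{a\le b}(k_a-k_{a-1})\,y_{\sigma^{-1}(k_a)}.\tag{5}
$$

**Theorem 5.** Let $\eta\in(0,\frac12)$ and $\delta=2\eta/3$. Define $\tilde L$ by (4) and (5), and let $\mathcal F$ be its column space. With the surrogate (2), this setting is symmetric, has $\dim\mathcal F\le r(r+1)/2$, and satisfies
$$
H(\varepsilon)\ge\frac{(\varepsilon-\eta)_+^2}{4r(r+1)}.
$$
Its LP size is $r^{O(\eta^{-1}\log r)}$, and inference reduces to $r^{O(\eta^{-1}\log r)}$ assignment problems.

Together with Theorem 3, this determines the trade-off. For fixed $d\ge2$ and $\eta\le0.165$, the least LP size of a symmetric setting with level $\eta$ and dimension at most $r^d$ is
$$
r^{\Theta(\eta^{-1}\log r)},
$$
with implied constants that depend only on $d$.

### 5.2 A Non-Symmetric Surrogate Based on Sketching

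A surrogate that may use the names of the items can read $\Theta(\log r)$ bits from each pinned position. A constant number of nearly irrelevant items, placed last, can then encode a sketch of the whole ranking. We compute the estimates $\hat n_b$ from this sketch.

**Theorem 6.** For every $\eta\in(0,\frac12)$ and all sufficiently large $r$, there are a set $T$ of $t=O(\eta^{-2}\log(1/\eta))$ positions and a proxy loss $\tilde L$ such that the surrogate (2) on $\mathcal F_T$ satisfies
$$
H(\varepsilon)\ge\frac{(\varepsilon-\eta)_+^2}{8r^{t+2}}.
$$
Its LP size is at most $r^{t+2}$, and inference reduces to $r^t$ assignment problems.

The subspace in Theorem 6 is invariant and has polynomial dimension. The only hypothesis of Theorem 3 that fails is the symmetry of $\Phi$.

## 6 Discussion

**Related works.** Earlier negative results for mAP concern exact consistency or particular predictors. Calauzènes et al. [3] exclude consistent convex surrogates that predict by sorting. Ramaswamy and Agarwal [9] show that exact consistency needs dimension $\Omega(r^2)$. Luo et al. [5] prove that exact maximization of expected average precision is NP-hard, as conjectured in [4]. On the positive side, Nowak-Vila et al. [10] give polynomial statistical guarantees for the consistent quadratic surrogate, and Zhang [11] uses hashing to trade level for dimension for the Jaccard measure. To our knowledge, no earlier result bounds the cost of inference over all invariant subspaces at a positive level.

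Symmetry is known to increase the size of linear programs. Yannakakis [12] proved exponential lower bounds for symmetric formulations. Kaibel et al. [13] found polytopes with polynomial formulations whose symmetric formulations have size $n^{\Omega(\log n)}$. In those works the linear program is required to be symmetric. Here only the learning objective and its score subspace are, and the linear program is arbitrary. Lemma 10 is similar in spirit to the dichotomy of Jansen and Marx [14] for finding subgraphs, whose tractable cases also have a bounded set of special vertices.

Our constructions adapt known ideas. Theorem 5 builds exhaustive sampling, as used by Arora et al. [15] for dense assignment problems, into the score subspace. Theorem 6 uses sign sketches for inner products [16] and Newman's reduction of randomness [17]. Averaging a minimizer over a symmetry group, as in Lemma 8, is standard.

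**Conclusion.** For exact inference with unary potentials, no symmetric choice of subspace and convex surrogate removes the conflict observed in [1]. Levels below $\eta_0$ have quasi-polynomial cost, and we have identified the order of the exponent. Giving up the symmetry of the surrogate makes the cost polynomial at every fixed level.

**Future work.** We do not know whether $\eta_0$ is the exact threshold for symmetric settings of polynomial cost. It would also be interesting to remove the unary potentials from Theorem 3, and to find the best exponent in Theorem 6.

---

# Supplementary Material (Appendix)

## Outline

- Section A: Three lemmas on symmetric settings.
- Section B: The dichotomy for invariant subspaces.
- Section C: Proofs of Theorem 3 and Corollary 4.
- Section D: Proofs of Theorems 5 and 6.

## A Technical Lemmas

Let $\mathcal F$ be invariant and $d\ge2$. A *potential* is a function $\varphi$ on $d$-tuples of distinct positions such that $\sigma\mapsto\varphi(\sigma(1),\dots,\sigma(d))$ belongs to $\mathcal F$. By invariance, $\mathcal F$ then contains
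$$
\sigma\mapsto\varphi(\sigma(p_1),\dots,\sigma(p_d))\tag{6}
$$
for all distinct items $p_1,\dots,p_d$. In particular, potentials form a linear space that is closed under permuting the arguments. Let $\mathcal F^{(d)}\subseteq\mathcal F$ be the span of the functions (6).

**Lemma 7.** Let $\dim\mathcal F\le r^d$, with $r$ sufficiently large in terms of $d$. If $f\in\mathcal F$ is fixed by all permutations of some set $Z$ of $d+2$ items, then $f\in\mathcal F^{(d)}$.

*Proof.* We use the following fact [18, 19]. For fixed $d$ and large $r$, every irreducible representation of $\mathcal S_r$ of dimension at most $r^d$ is indexed by a partition whose first row or first column has length at least $r-d$.

Decompose $\mathcal F$ into irreducible subspaces, and let $\mathcal S_{r-d}$ permute the items $d+1,\dots,r$. By the branching rule, a summand with a long first row contains a nonzero vector fixed by $\mathcal S_{r-d}$. This vector is a function of $\sigma(1),\dots,\sigma(d)$, and its images under $\mathcal S_r$ span the summand. So the summand lies in $\mathcal F^{(d)}$.

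Likewise, a summand with a long first column is spanned by vectors on which the permutations of some $r-d$ items act by their sign. At least two of these items lie in $Z$. Each such vector is therefore negated by a transposition within $Z$, and its average over the permutations of $Z$ is zero.

This averaging fixes $f$ and preserves $\mathcal F^{(d)}$, which proves the claim. ∎

For a distribution $q$, let $G_q$ be the group of item permutations that preserve $q$.

**Lemma 8.** In a symmetric setting, suppose that every $f\in\mathcal F$ fixed by $G_q$ has a maximizer $\sigma$ with $\mathrm{reg}(\sigma,q)\ge\varepsilon$. Then $H(\varepsilon)=0$.

*Proof.* Given $\zeta>0$, take a score with excess surrogate risk at most $\zeta$ and average it over $G_q$. By symmetry and convexity, the average $f$ satisfies $\delta\phi(f,q)\le\zeta$. Let $\sigma$ be a maximizer of $f$ with regret at least $\varepsilon$.

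Let $\sigma_1$ be the first ranking in the tie-breaking order, and choose $g$ with $\sigma_1\circ g=\sigma$. Then $\sigma_1$ maximizes $gf$, so $\mathrm{pred}(gf)=\sigma_1$. Writing $gq$ for the law of $gy$, we have $\mathrm{reg}(\sigma_1,gq)=\mathrm{reg}(\sigma,q)$ and $\delta\phi(gf,gq)=\delta\phi(f,q)$. Hence $H(\varepsilon)\le\zeta$. ∎

Let $T\subseteq J$ be sets of positions. Call $f$ *$(T,J)$-separable* if, for all distinct $j,j'\notin J$, the change in $f$ caused by swapping the items at $j$ and $j'$ depends only on which item occupies each position of $T\cup\{j,j'\}$.

A *family* for $q$ is a collection of disjoint blocks of items, all of the same size, with the following property: every permutation of their union that maps blocks onto blocks, extended by the identity, belongs to $G_q$. A family is *free* in a ranking if none of its items is placed in $T$.

**Lemma 9.** Let $f$ be $(T,J)$-separable and fixed by $G_q$, and let $\sigma$ maximize $f$. Take a family that is free in $\sigma$. Any rearrangement, among themselves, of its items placed outside $J$ gives another maximizer of $f$.

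*Proof.* It suffices to treat a swap of two such items $p,p'$, because the hypotheses then hold for the new ranking. If $p$ and $p'$ are in the same block, the swap belongs to $G_q$.

Otherwise, choose an involution $g\in G_q$ that exchanges their two blocks, maps $p$ to $p'$, and fixes all items outside these blocks. Write $g=g'\circ(p\,p')$, where $g'$ fixes $p$ and $p'$. The rankings $\sigma$ and $\sigma\circ g'$ have the same items at $T$, at $\sigma(p)$ and at $\sigma(p')$. By separability,
$$
f(\sigma\circ(p\,p'))-f(\sigma)=f(\sigma\circ g)-f(\sigma\circ g')=f(\sigma)-f(\sigma\circ g')\ge0.
$$
So $\sigma\circ(p\,p')$ is a maximizer. ∎

## B A Dichotomy for Invariant Subspaces

**Lemma 10.** Let $\mathcal F$ be invariant. Let $d\ge2$ and $t,\ell\ge1$ be integers with $N:=t\ell\ge2$. Put $M=5dN^4$ and assume $r\ge10M^2+t2^\ell$. Then at least one of the following holds.

(a) There is a set $\Sigma$ of rankings, defined by a list of allowed positions for each item, and there are functions $h_0,h_{\alpha\beta}\in\mathcal F+\mathcal U$, $1\le\alpha,\beta\le N$, with two properties. The function $h_0$ takes nonnegative integer values on $\Sigma$. The map $\sigma\mapsto(h_{\alpha\beta}(\sigma))$ sends $\{\sigma\in\Sigma:h_0(\sigma)=0\}$ onto $\{xx^{\mathsf T}:x\in\{0,1\}^N\}$.

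(b) There are $T\subseteq J$ with $|T|<6dt$ and $|J|\le9M^2$ such that every $f\in\mathcal F^{(d)}$ is $(T,J)$-separable.

*Proof.* A *witness* $(i,i';j,j';C)$ consists of $d+2$ distinct positions, the last $d-2$ of which form the tuple $C$, such that some potential satisfies
$$
\varphi(i,j,C)-\varphi(i',j,C)-\varphi(i,j',C)+\varphi(i',j',C)\ne0.\tag{7}
$$
We call $\{i,i',j,j'\}$ its *core* and $C$ its *context*. We use two constructions.

*Products.* Suppose that the lists confine an item $p$ to $\{i,i'\}$, confine an item $p'$ to $\{j,j'\}$, and fix the items at $C$. Let $\xi,\xi'\in\{0,1\}$ indicate the positions of $p$ and $p'$. Both are unary scores. On $\Sigma$, the function (6) applied to $p$, $p'$ and the items at $C$ equals $a_0+a_1\xi+a_2\xi'+a_3\xi\xi'$, where $a_3\ne0$ by (7). Hence $\xi\xi'$ agrees on $\Sigma$ with a member of $\mathcal F+\mathcal U$.

*Switches.* Given disjoint pairs of positions $(j_1,j_1'),\dots,(j_m,j_m')$, form the cycle $j_1\to j_1'\to j_2\to\dots\to j_m'\to j_1$. Start one item at each of its positions, and allow the item either to stay or to advance one step. If one item advances, all must advance. The cycle thus stores one bit, which decides for every $e$ whether the item starting at $j_e$ is at $j_e$ or at $j_e'$.

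Below, different gadgets use different items, and each position outside the gadgets receives a fixed item.

**Case 1: there are $M$ witnesses with disjoint cores.** For each $\alpha<\beta$, draw one of them uniformly and independently. The core of one draw meets the core or context of another with probability at most $(d+2)/M$. There are fewer than $N^4$ ordered pairs of draws, so some outcome has no such intersection.

For this outcome, build $N$ switches with bits $x_1,\dots,x_N$. The witness drawn for $\alpha<\beta$ gives its pair $(i,i')$ to switch $\alpha$ and its pair $(j,j')$ to switch $\beta$. All contexts hold fixed items, so each $x_\alpha x_\beta$ agrees on $\Sigma$ with a member of $\mathcal F+\mathcal U$. The diagonal entries $x_\alpha$ are unary. Thus (a) holds with $h_0=0$.

**Setup for the other cases.** If Case 1 fails, take a maximal collection of disjoint cores. Their union $J_0$ meets every core and satisfies $|J_0|<4M$.

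For fixed $(j,j',C)$, call two further positions $i,i'$ *equivalent* if the left side of (7) vanishes for all potentials. This is an equivalence relation. If $j,j'\notin J_0$, all positions outside $J_0\cup\{j,j'\}\cup C$ are equivalent to each other.

Say that $u\in J_0$ *controls* a pair $\{j,j'\}$ outside $J_0$ if, for some context $C$ not containing $u$, the position $u$ is not equivalent to those positions. In that case,
$$
(u,v;j,j';C)\ \text{is a witness for every }v\notin J_0\cup\{j,j'\}\cup C.\tag{8}
$$
Let $T$ be the set of $u\in J_0$ that control at least $M$ disjoint pairs.

**Case 2: $|T|\ge6dt$.** For each $u\in T$, fix $M$ disjoint controlled pairs, each with a context. Mark every element of $T$ independently with probability $1/(2d)$. Call a context *clean* if it has no marked position.

Given that $u$ is marked, each of its contexts fails to be clean with probability less than $1/2$. By Markov's inequality, at least $M/4$ of them are clean with probability at least $1/3$. The expected number of marked positions with this property is therefore at least $|T|/(6d)\ge t$. Fix a marking with $t$ such positions $u_1,\dots,u_t$.

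For each $e\le t$ and $\alpha\le N$, draw uniformly and independently one pair of $u_e$ with a clean context. The pair of one draw meets the pair or context of another with probability at most $4d/M$. Since $(tN)^2\cdot4d/M<1$, we can fix an outcome without such intersections. For each $\alpha$, build a switch with bit $x_\alpha$ from the $t$ pairs drawn for $\alpha$.

Next choose distinct positions $v_{e,a}$, for $e\le t$ and $a\in\{0,1\}^\ell$, outside $J_0$ and outside all drawn pairs and contexts. The assumption on $r$ leaves room for them. For each $e$, take items $p_{e,a}$ with lists $\{u_e,v_{e,a}\}$, and one more item with list $\{v_{e,a}:a\in\{0,1\}^\ell\}$. In an allowed ranking, exactly one item $p_{e,a}$ occupies $u_e$. Denote its index by $a_e$.

The allowed rankings correspond bijectively to the choices of $x\in\{0,1\}^N$ and $a_1,\dots,a_t\in\{0,1\}^\ell$. All drawn contexts hold fixed items. By (8), every product $\mathbf 1[a_e=a]\,x_\alpha$ agrees on $\Sigma$ with a member of $\mathcal F+\mathcal U$.

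Let $z\in\{0,1\}^N$ be the concatenation of $a_1,\dots,a_t$. Each $z_\beta$ is a sum of unary indicators $\mathbf 1[a_e=a]$. Hence there are members of $\mathcal F+\mathcal U$ that satisfy, on $\Sigma$,
$$
h_{\alpha\beta}=x_\alpha z_\beta,\qquad h_0=\sum_\alpha(x_\alpha+z_\alpha-2x_\alpha z_\alpha).
$$
The function $h_0$ is the Hamming distance between $x$ and $z$, so (a) holds.

**Case 3: $|T|<6dt$.** For each $u\in J_0\setminus T$, take a maximal collection of disjoint pairs controlled by $u$. It covers fewer than $2M$ positions. Let $J$ consist of $J_0$ and all these positions. Then $|J|\le4M+8M^2\le9M^2$, and no element of $J_0\setminus T$ controls a pair outside $J$. Thus, for $j,j'\notin J$ and any context $C$, all positions outside $T\cup\{j,j'\}\cup C$ are equivalent.

Fix a potential $\varphi$ and positions $j,j'\notin J$. For a $(d-1)$-tuple $E$ avoiding $j$ and $j'$, consider the increment
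$$
\varphi(j',E)-\varphi(j,E).\tag{9}
$$
It does not change when an entry of $E$ outside $T$ moves to an unused position outside $T\cup\{j,j'\}$. Call two tuples *similar* if they agree in every coordinate in which either has an entry from $T$. Similar tuples are connected by such moves: first move all entries outside $T$ to fresh positions, and then move them to their targets. So (9) takes the same value on similar tuples.

Now let $f$ have the form (6), and consider two rankings with the same items at $T\cup\{j,j'\}$. We compare the effect on $f$ of swapping the items at $j$ and $j'$.

- If neither swapped item is among $p_1,\dots,p_d$, the effect is zero in both rankings.
- If exactly one is, the two effects are increments (9) on similar tuples.
- If both are, choose $j''\notin J$ that is not the position of any of $p_1,\dots,p_d$ in either ranking. Split the swap into the steps $(j,j')\to(j'',j')\to(j'',j)\to(j',j)$. Each step is an increment of the form (9) between two positions outside $J$, on similar tuples.

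In every case the effects agree. Separability is preserved by linear combinations, so (b) holds. ∎

## C Proof of Theorem 3

We first show that alternative (b) with a small $T$ rules out level $\eta$.

**Lemma 11.** For every $\eta\in(0,\eta_0)$ there is $\kappa(\eta)>0$, with $\kappa(\eta)=\Omega(1/\eta)$ on $(0,0.165]$, such that the following holds for every $d\ge2$ and all large $r$. Consider a symmetric setting with $\dim\mathcal F\le r^d$. If all members of $\mathcal F^{(d)}$ are $(T,J)$-separable, where $|T|\le\kappa(\eta)\log r$ and $|J|\le r^{1/5}$, then the setting does not have level $\eta$.

*Proof.* We construct a distribution $q$ with disjoint families whose blocks have size at least $\sqrt r$. Items outside the blocks are never relevant. By Lemma 7, every $f\in\mathcal F$ fixed by $G_q$ is $(T,J)$-separable. In any maximizer of $f$, all but at most $|T|$ families are free.

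We apply Lemma 9 to each free family and *interleave* it: its items outside $J$ are listed by taking one from each block in turn, for as long as possible. Call the resulting maximizer $\sigma$. By Lemma 8, it suffices to show that $\mathrm{reg}(\sigma,q)\ge\varepsilon$ for some $\varepsilon>\eta$ that does not depend on $f$. All $o(1)$ terms below are uniform in the setting and in $f$.

**First construction: any $\eta<\eta_0$.** For an integer $R\ge2$, let $D=\lfloor\log r/(3\log R)\rfloor$. For $j=1,\dots,D$, take a family of three blocks of size $s_j=\lceil\sqrt r\rceil R^{j-1}$. They fit among the $r$ items when $r$ is large. Let $q$ be uniform on the $3D$ blocks.

A block of size $s$ that is listed contiguously after at most $xs$ other items has average precision at least
$$
\frac1s\sum_{i=1}^s\frac i{xs+i}\ \ge\ \psi(x):=\int_0^1\frac v{x+v}\,dv.
$$
Listing the blocks by increasing size gives
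$$
\max A_q\ge\frac13\sum_{x=0}^2\psi\Bigl(x+\frac3{R-1}\Bigr).
$$
The function $\psi$ is continuous, with $\psi(0)=1$, $\psi(1)=1-\ln2$ and $\psi(2)=1-2\ln\frac32$. The right side therefore tends to $\frac13+\eta_0$ as $R\to\infty$. Put $\zeta=(\eta_0-\eta)/3$ and fix $R$ such that $\max A_q\ge\frac13+\eta+2\zeta$.

Consider a block of a free family in $\sigma$. Interleaving lasts for at least $s_j-|J|$ rounds, and at least $i-|J|$ of the first $i$ items of the block lie outside $J$. Hence its $i$-th item is preceded by at least $3(i-|J|-1)$ items. For $i\ge r^{1/4}$, the precision at that item is at most $\frac13+o(1)$. The smaller indices form an $o(1)$ fraction of the block. It follows that
$$
A_q(\sigma)\le\tfrac13+|T|/D+o(1).
$$
With $\kappa=\zeta/(4\log R)$ we have $|T|/D\le\zeta$ for large $r$, and so $\mathrm{reg}(\sigma,q)\ge\eta+\zeta/2$.

**Second construction: $\eta\le2^{-48}$.** Let $n=\lfloor2^{-48}/\eta\rfloor$ and $D=\lfloor\frac13\log r\rfloor$. At each *scale* $j\le D$, take $n$ families $\{X_{j,a},X'_{j,a}\}$, $a\le n$, of two blocks of size $s_j=2^{j+7}\lceil\sqrt r\rceil$. To draw $y$, choose a scale uniformly, and take one block from each of its families, uniformly and independently. A label at scale $j$ has size $S_j:=ns_j$. Set $\kappa=2^{-16}n$, so that $|T|\le2^{-14}Dn$ for large $r$.

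Let $z_{j,a}(k)$ be the number of items of $X_{j,a}$ in the first $k$ positions minus the corresponding number for $X'_{j,a}$. Given the scale $j$, the mean of $n_k$ is half the number of items of that scale in the first $k$ positions. Its variance is $\frac14\sum_az_{j,a}(k)^2$. By (1),
$$
A_q=A^0+\sum_{j=1}^D\frac1{8DS_j}\sum_{k=1}^rw_k\sum_{a=1}^nz_{j,a}(k)^2,\tag{10}
$$
where $A^0$ depends only on the set of positions occupied by each scale.

Listing the scales in increasing order puts scale $j$ within the first $4S_j$ positions, so $\max A_q\ge\frac18$. If $A_q(\sigma)<\frac1{16}$, the regret exceeds $2\eta$. Assume from now on that $A_q(\sigma)\ge\frac1{16}$.

Call scale $j$ *early* if $\sigma$ places at least $S_j/64$ of its items in the first $64S_j$ positions. If a scale is not early, each of its labels has average precision at most $\frac1{64}+\frac1{64}$. Hence at least $D/32$ scales are early. At most $256|T|/n\le D/64$ scales have more than $n/256$ non-free families. So at least $D/64$ scales are early and have at most $n/256$ non-free families. Call these scales *good*.

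In a good scale, the non-free families contain at most $S_j/128$ items. Thus at least $S_j/128$ items of its free families lie in the first $64S_j$ positions. Obtain a ranking $\tau$ from $\sigma$ as follows. In each good scale, rearrange the items of the free families among their positions so that all items of the blocks $X_{j,a}$ precede all items of the blocks $X'_{j,a}$. This changes neither $A^0$ nor the terms of (10) for the other families.

Fix a good scale and an integer $v$ with $S_j/256<v\le S_j/128$. Let $k$ be the position of the $v$-th item of its free families. Then $k\le64S_j$, so $w_k\ge1/(2k^2)\ge2^{-13}S_j^{-2}$. In $\tau$, the values $z_{j,a}(k)$ of the free families sum to $v$, so their squares sum to at least $v^2/n\ge2^{-16}S_j^2/n$. Summing over $v$, the free families of this scale contribute at least
$$
\frac1{8DS_j}\cdot\frac{S_j}{256}\cdot\frac{2^{-29}}n=\frac{2^{-40}}{Dn}
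$$
to (10) at $\tau$.

In $\sigma$, interleaving gives $|z_{j,a}(k)|\le2|J|+1$ for every free family. Since $\sum_kw_k=1$, the free families contribute at most $(2|J|+1)^2/(8s_1)=o(1)$ in total. Therefore, for large $r$,
$$
\mathrm{reg}(\sigma,q)\ge A_q(\tau)-A_q(\sigma)\ge\frac{2^{-46}}n-o(1)\ge2\eta.
$$

The second construction gives $\kappa(\eta)\ge2^{-65}/\eta$ for $\eta\le2^{-48}$. On $(2^{-48},0.165]$ we use the constant that the first construction gives at $0.165$. ∎

**Proof of Theorem 3.** Apply Lemma 10 with
$$
t=\Bigl\lfloor\frac{\kappa(\eta)\log r}{6d}\Bigr\rfloor,\qquad \ell=\Bigl\lfloor\frac{\log r}2\Bigr\rfloor.
$$
The number $M$ is polylogarithmic in $r$. For large $r$, the hypothesis of that lemma holds and $9M^2\le r^{1/5}$. Lemma 11 excludes alternative (b). So (a) holds, with $N=t\ell\ge\kappa(\eta)\log^2r/(13d)$. Put $c(\eta)=\kappa(\eta)/13$.

The number of items that violate their lists is a nonnegative unary score, so $\Sigma$ defines a face of $P(\mathcal F)$. The equation $h_0=0$ defines a face of that face, and the functions $h_{\alpha\beta}$ map it linearly onto $\mathrm{COR}(N)$. By [7], the LP size is at least $1.5^N\ge2^{N/2}$. ∎

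**Proof of Corollary 4.** (a) The dimension of a polytope is at most its extension complexity, and $\dim\mathcal F\le\dim P(\mathcal F)+1$. Polynomial LP size thus implies $\dim\mathcal F\le r^d$ for some fixed $d$, and Theorem 3 applies.

(b) We first check that the functions in Lemma 10(a) can be described by $\mathrm{poly}(r)$ bits. The vectors $\theta$ for which $F\theta$ depends only on $\sigma(1),\dots,\sigma(d)$ solve a homogeneous linear system with at most $r^d$ unknowns and coefficients of $\mathrm{poly}(r)$ bits. By Cramer's rule, they have a basis of $\mathrm{poly}(r)$ bits. Every witness satisfies (7) for one of the corresponding potentials. For these potentials, Cramer's rule also gives the functions (6) coordinates of $\mathrm{poly}(r)$ bits. The same then holds for $h_0$ and $h_{\alpha\beta}$. We supply these functions and the lists as advice.

Given a graph on $n$ vertices, take the least $r$ with $c(\eta)\log^2r/d\ge n$. For large $n$, this quantity is at most $2n$, and $\mathrm{poly}(r)=2^{O(\sqrt n)}$. The independence number of the graph is the maximum of $\sum_{\alpha\le n}x_\alpha-\sum_{\text{edges }\alpha\beta}x_\alpha x_\beta$ over binary $x$. Replace each monomial by the corresponding $h_{\alpha\beta}$. Subtract a large multiple of $h_0$, and a still larger multiple of the number of list violations. Multipliers of $\mathrm{poly}(r)$ bits suffice to force every maximizer into $\{\sigma\in\Sigma:h_0(\sigma)=0\}$.

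One call to the assumed algorithm now computes the independence number in time $2^{2\gamma n+O(\sqrt n)}$, with advice. This gives circuits of size $2^{O(\gamma n)}$. By the reductions of [20], non-uniform ETH implies that Independent Set has no circuits of size $O(2^{\gamma_1n})$ for some $\gamma_1>0$. For small enough $\gamma$ we have a contradiction. ∎

## D Derivations for the Two Surrogates

The next lemma adapts the argument of [2, Theorem 7] to a proxy loss.

**Lemma 12.** Suppose that $\tilde L\ge L$ entrywise and that $\min_\sigma(\tilde Lq)_\sigma\le\min_\sigma(Lq)_\sigma+\eta$ for every $q$. Let $\mathcal F$ be an invariant subspace that contains the columns of $\tilde L$. Then the surrogate (2) satisfies $H(\varepsilon)\ge(\varepsilon-\eta)_+^2/(8\dim\mathcal F)$.

*Proof.* Here $\delta\phi(f,q)=\|f+\tilde Lq\|_2^2/(2\,r!)$. Suppose that $\sigma=\mathrm{pred}(f)$ has regret at least $\varepsilon>\eta$, and let $\tau$ minimize $\tilde Lq$. Then $(\tilde Lq)_\sigma-(\tilde Lq)_\tau\ge\varepsilon-\eta$ and $f(\sigma)\ge f(\tau)$. So the vector $v=f+\tilde Lq\in\mathcal F$ satisfies $\|v\|_\infty\ge(\varepsilon-\eta)/2$.

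Item permutations act transitively on rankings. Hence all diagonal entries of the orthogonal projection on $\mathcal F$ equal $\dim\mathcal F/r!$. By the Cauchy–Schwarz inequality, $\|v\|_\infty^2\le\|v\|_2^2\,\dim\mathcal F/r!$, and the bound follows. ∎

The quantity $\overline{\mathrm{AP}}$ is obtained from the middle expression in (1) by rounding each denominator up to the end of its bucket. This increases the denominator by a factor of at most $1+\delta$. Therefore
$$
\mathrm{AP}-\delta\le\overline{\mathrm{AP}}\le\mathrm{AP},\tag{11}
$$
and $\tilde L\ge L$ for any choice of estimates in (4).

**Proof of Theorem 5.** The value $\tilde L(\sigma,y)$ depends only on the set of positions of the relevant items, so the setting is symmetric. The product $|y|\,\tilde L(\sigma,y)$ is a polynomial of degree at most two in $y\in\{0,1\}^r$ with no constant term. Hence $\dim\mathcal F\le r(r+1)/2$. Since $\mathcal F\subseteq\mathcal F_T$ and $|T|=B$, the claims about inference follow from Section 3.1.

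Given $q$, take an optimal ranking and shuffle its items uniformly and independently within each bucket. This changes neither the counts $\bar n_b$ nor $\overline{\mathrm{AP}}$. Fix $y$, and suppose that bucket $a$ has $\nu_a$ positions and $m_a$ relevant items. Its term in (5) has mean $m_a$ and variance
$$
m_a(\nu_a-m_a)\le m_a(\nu_a-1)\le\delta k_am_a.
$$
The terms are independent and $\sum_{b\ge a}\bar w_b=1/k_a$, so
$$
\mathbb E\,\mathrm{Err}\le\frac1{2|y|}\sum_a\frac{\delta k_am_a}{k_a}=\frac\delta2.
$$
Average this over $y\sim q$ and use (11). Some shuffled ranking $\sigma$ then satisfies $(\tilde Lq)_\sigma\le\min_\tau(Lq)_\tau+3\delta/2$. Since $3\delta/2=\eta$, Lemma 12 completes the proof. ∎

**Proof of Theorem 6.** Let $\delta=\eta/6$ and $m=\lceil(1+\ln(3/\delta^2))/\delta\rceil$.

*The sketch.* Draw independent standard Gaussian vectors $g_1,\dots,g_m\in\mathbb R^r$. For a ranking $\tau$, let $x_b\in\{0,1\}^r$ indicate its first $k_b$ items. The sketch of $\tau$ consists of the $mB$ signs $\beta_{b,i}=\mathrm{sign}\langle g_i,x_b\rangle$.

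Let $y$ be a label of size $s$. If $\delta s\le k_b\le s/\delta$, let $\hat n_b$ be the number
$$
\sqrt{\frac{\pi k_b}2}\cdot\frac1m\sum_{i=1}^m\beta_{b,i}\langle g_i,y\rangle\tag{12}
$$
clipped to $[0,\min(k_b,s)]$. For all other $b$, put $\hat n_b=0$.

For a standard Gaussian vector $g$ we have $\mathbb E[\mathrm{sign}\langle g,x\rangle\,\langle g,y\rangle]=\sqrt{2/\pi}\,\langle x,y\rangle/\|x\|_2$. So (12) has mean $\bar n_b$ and variance at most $\pi k_bs/(2m)$. Clipping does not increase its distance from $\bar n_b$.

For $b<B$ we have
$$
k_{b+1}\le3k_b,\qquad \bar w_bk_b^2\le k_{b+1}-k_b,\qquad \bar w_bk_b\le\ln(k_{b+1}/k_b),
$$
and also $\bar w_Bk_B=1$. Telescoping over the three ranges of $k_b$ gives
$$
\sum_{k_b<\delta s}\bar w_b\bar n_b^2\le3\delta s,\qquad
\sum_{k_b>s/\delta}\bar w_b\bar n_b^2\le\delta s,\qquad
\sum_{\delta s\le k_b\le s/\delta}\bar w_bk_b\le1+\ln\frac3{\delta^2}.
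$$
Hence $\mathbb E\,\mathrm{Err}\le\frac32\delta+\frac12\delta+\frac\pi4\delta\le3\delta$ for every pair $(\tau,y)$.

*Fixing the randomness.* Since $|\bar n_b-\hat n_b|\le\min(k_b,s)$, the value of $\mathrm{Err}$ is at most the value of $\overline{\mathrm{AP}}$ for a ranking that puts $y$ first. Thus $0\le\mathrm{Err}\le1$. Take $Q=\lceil\delta^{-2}\ln(r!\,2^r)\rceil$ independent draws of $(g_1,\dots,g_m)$. By Hoeffding's inequality and a union bound, we can fix them so that the average of $\mathrm{Err}$ over the $Q$ draws is at most $4\delta$ for every $(\tau,y)$.

A *message* consists of the index of a draw and $mB$ signs. It determines the estimates $\hat n_b$ for every label. There are $Q\,2^{mB}=r^{O(\delta^{-2}\log(1/\delta))}$ messages.

*Storing the message in the ranking.* Let $\rho=\lfloor\sqrt r\rfloor$, and let $t$ be the least integer with $\rho^t\ge Q\,2^{mB}$. Then $t=O(\eta^{-2}\log(1/\eta))$. Fix a map from $(\mathbb Z/\rho\mathbb Z)^t$ onto the set of messages, and let $T$ be the last $t$ positions. The residues modulo $\rho$ of the items that $\sigma$ places at $T$ determine a message. Define $\tilde L(\sigma,y)$ by (4) with the estimates of this message. Its columns lie in $\mathcal F_T$.

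*The level.* Given $q$, let $\tau$ be an optimal ranking. For one of the $Q$ draws, the sketch of $\tau$ satisfies $\mathbb E_{y\sim q}\mathrm{Err}\le4\delta$. Fix the corresponding message. By (11), the expression (4) at $\tau$, evaluated with this message, has expectation at most $(Lq)_\tau+5\delta$.

The weights $\mu_p=\mathbb E_q[y_p/|y|]$ sum to one, and each residue class contains at least $\rho$ items. We can therefore choose distinct items $p_1,\dots,p_t$ that spell the message and satisfy $\mu_{p_e}\le1/(\rho-t)$. Obtain $\sigma$ from $\tau$ by moving these items to the end in this order, keeping the order of the other items.

Each $\bar n_b$ decreases by at most $\sum_ey_{p_e}$. For a fixed message, (4) is affine and nonincreasing in the counts $\bar n_b$. Moreover,
$$
\tfrac12\sum_b\bar w_b(2\hat n_b+1)\le\tfrac12+\sum_b\bar w_bk_b\le\tfrac32+\ln r.
$$
It follows that, for large $r$,
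$$
(\tilde Lq)_\sigma\le(Lq)_\tau+5\delta+\frac{t\,(\frac32+\ln r)}{\rho-t}\le(Lq)_\tau+\eta.
$$
Lemma 12 and Section 3.1 complete the proof. ∎
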